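# The Price of Flexibility in Distributed Stochastic Optimization with Concurrent Tasks Is a Constant

Claude

*Autonomous unpublished manuscript*

***Abstract*—When the processors of a network serve several tasks, an optimization task receives subgradients only from those that happen to be working on it. Shi and Eryilmaz analyzed the case where each processor decides by tossing a coin of known bias. We ask how much accuracy is lost if the processors switch arbitrarily and without notice, compared with the best method that is told the whole schedule in advance. For convex objectives with bounded stochastic subgradients, the loss is at most an absolute constant factor. One algorithm, which knows neither the future schedule nor the horizon, attains this factor on every schedule, at every time and for every number of processors. It is paced by a parameter-free queueing recursion whose clock $U_K$ counts the effective number of iterations: both its error and the minimax error of the schedule are of order $1/\sqrt{U_K}$. A restarted version does the same for strongly convex objectives, at the rate $1/U_K$. If messages travel only one hop per iteration, the factor becomes the square root of the network diameter, and this order cannot be improved.**

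## I. Introduction

Consider $n$ processors that minimize $\frac1n\sum_i f_i(x)$, where only Processor $i$ can sample subgradients of $f_i$. In a shared computing center, these processors also have other work. Shi and Eryilmaz [1] modeled this with Partially Updated Stochastic Subgradient Descent (PUSSD), a version of the method of [2] in which each processor serves the task with probability $p$ in each iteration.

This flexibility is limited. The coins must be independent of the iterates and have a common bias, so that the sampled subgradients estimate a subgradient of the average. A processor cannot leave to meet another task's deadline, or contribute more when it is idle.

Suppose we remove these restrictions. Some schedules are then bad for every method. The relevant comparison is therefore with the smallest worst-case error achievable *on the same schedule* by a method that knows it beforehand. We call the best ratio that can be guaranteed for all schedules the *price of flexibility*.

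One might expect this price to grow with $n$. While a processor is absent, the method must decide how far to move without it. The right decision depends on when it will return and on which processors will be absent later. We show that the price is nevertheless bounded. Our contributions are the following.

- We introduce Backlog-Paced Subgradient Descent (BPSD), which treats each processor as a queue and learns how much backlog to tolerate from it. It is described in Section II.
- We prove that on every schedule its error is within an absolute constant of the minimax error of that schedule. This holds for convex objectives and, with restarts, for strongly convex ones. These results are in Section III.
- We give a variant that communicates one hop per iteration and loses a factor $O(\sqrt D)$ on networks of diameter $D$. Section IV presents it and shows that this order is necessary.
- We derive explicit rates for rotations and outages in Section V.

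### A. Related Works

For particular orders of activation, the following nonsmooth convex rates are known after $K$ single-processor steps. The cyclic incremental method has error $O(\sqrt{n/K})$ [3]. Random reshuffling has error $O(n^{1/4}/\sqrt K)$ [4], [5].

General availability patterns have been studied in federated learning [6]–[9]. The guarantees there involve summaries of the pattern, such as delays, window lengths or participation probabilities. They do not match a lower bound for each individual schedule.

The closest work in spirit is that of Tyurin [10], who gives time complexities under arbitrary computation dynamics, with matching lower bounds for smooth problems. When the local functions differ, the method used there waits for every processor in each round. With bounded subgradients, waiting can be worse than optimal by an unbounded factor (Section V). Woodworth et al. [11] prove lower bounds for arbitrary dependency graphs of queries, in terms of depth and size, when all queries concern one objective. To our knowledge, no earlier method for (1) below is known to be within a constant of optimal on every schedule.

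We use several known ideas. Our hard functions combine the maximum of affine functions from [12] with two devices of Woodworth and Srebro [13]: hiding information in unqueried components, and rotating at random. Our update is dual averaging [14] with a primal–dual correction in the spirit of [15], [16]. Serving the largest available backlog goes back to [17]. Comparing online and offline service through a potential is standard in speed scaling [18]. The main new ingredients are the clock with growing allowances and its comparison with every offline plan (Lemma 3).

### B. Notation

We write $\|\cdot\|$ for the Euclidean norm, $\pi_\chi$ for projection onto $\chi$, and $t_+=\max\{t,0\}$. The average $\frac1n\sum_{i=1}^n u_i$ is written $\operatorname{avg}_i u_i$ or $\bar u$. For a sequence, $\Delta u^k=u^k-u^{k-1}$.

## II. Model and Basic Algorithm

The problem is
$$\min_{x\in\chi} f(x)=\frac1n\sum_{i=1}^n f_i(x),\tag{1}$$
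where $\chi\subseteq\mathbb R^d$ is closed and convex and each $f_i$ is convex. We fix a starting point $x^0\in\chi$ and a minimizer $x^*$.

**Assumption 1.** *An oracle call of Processor $i$ at $x\in\chi$ returns a vector $\tilde g$ with $\|\tilde g\|\le C$. Its mean, given the past, is a subgradient of $f_i$ at $x$.*

**Assumption 2.** $\|x^0-x^*\|\le R$.

**Assumption 3.** *Each $f_i$ is $\mu$-strongly convex on $\chi$.*

A *schedule* is any sequence $\mathcal I=(I_1,\dots,I_K)$ of subsets of $\{1,\dots,n\}$. In iteration $k$, each *active* processor $i\in I_k$ may make one oracle call. As in [1], inactive processors still communicate and form linear combinations of vectors. Until Section IV, the network can aggregate between iterations, for example over a spanning tree. A query may thus depend on all answers from earlier iterations.

Our benchmark is the minimax error
$$\mathcal E(\mathcal I)=\sup_{d,\chi,x^0}\ \inf_{\text{methods}}\ \sup_{\text{functions, oracles}}\mathbb E[f(\hat x)-f(x^*)]$$
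under Assumptions 1 and 2, where $\hat x\in\chi$ is the output. The methods in the infimum know $\mathcal I$, may be randomized, and also receive the function value with each call. We define $\mathcal E_\mu(\mathcal I)$ in the same way under Assumptions 1 and 3.

BPSD keeps a clock $U_k$, which is the total weight that each processor owes to the task. By iteration $k$, Processor $i$ has supplied subgradients of total weight $W_i^k$. We write its backlog as
$$U_k-W_i^k=a_i^kY_i^k,$$
where $Y_i^k$ is its *allowance* and $a_i^k$ is its *relative backlog*. We maintain $\operatorname{avg}_i(a_i^k)^2=1$ through two operations per iteration.

*Service.* Let $m_k\ge0$ solve
$$\frac1n\sum_{i\in I_k}Y_i^{k-1}(a_i^{k-1}-m_k)_+=\frac{m_k^2}{3}.\tag{2}$$
Put $b_i^k=\min\{a_i^{k-1},m_k\}$ for $i\in I_k$, and $b_i^k=a_i^{k-1}$ otherwise. The weights are
$$w_i^k=Y_i^{k-1}(a_i^{k-1}-b_i^k),\qquad W_i^k=W_i^{k-1}+w_i^k.\tag{3}$$

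*Advance.* Find $v_k\ge0$ and $a_i^k\ge b_i^k$ such that
$$Y_i^k=Y_i^{k-1}+(a_i^k)^3-(b_i^k)^3,\qquad a_i^kY_i^k=b_i^kY_i^{k-1}+v_k,\qquad \operatorname{avg}_i(a_i^k)^2=1.\tag{4}$$
Put $U_k=U_{k-1}+v_k$ and $\Lambda_k=(\operatorname{avg}_i(Y_i^k)^2)^{1/2}$.

Both operations have unique solutions. In (2), the left side is continuous and nonincreasing, while the right side increases from $0$ to $\infty$. In (4), the first two equations make $a_i^k$ a continuous, strictly increasing, unbounded function of $v_k$. It starts from $b_i^k$, and $\operatorname{avg}_i(b_i^k)^2\le1$.

The first equation of (4) is the learning rule. A processor whose backlog repeatedly holds up the clock earns a larger allowance.

Let $\mathcal B$ be the ball of radius $C$ about the origin.

---

**Algorithm 1** Backlog-Paced Subgradient Descent (BPSD)

**Input:** $x^0$, $R$, $C$.

**Initialize:** $U_0=\Lambda_0=a_i^0=Y_i^0=T_i^0=1$, $S_i^0=4$, $W_i^0=e_i^0=0$, $G^0=P_i^0=\lambda_i^0=0$, $z^0=x^0$.

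**For** $k=1,2,\dots$:

1. Each $i\in I_k$ obtains $\tilde g_i^k$ at $z^{k-1}$.
2. Perform service and advance. Set $e_i^k=\bar W^k-W_i^k$.
3. Set $T_i^k=T_i^{k-1}+\big((Y_i^k)^2-(Y_i^{k-1})^2\big)/\Lambda_k$ and $S_i^k=2(T_i^k+\Lambda_k)$.
4. Set $G^k=G^{k-1}+\frac1n\sum_{i\in I_k}w_i^k\tilde g_i^k$.
5. Set $z^k=\pi_\chi\big\{x^0-\frac{R}{5C\Lambda_k}\big(G^k+\operatorname{avg}_i e_i^k\lambda_i^{k-1}\big)\big\}$.
6. Set $P_i^k=P_i^{k-1}+e_i^k\Delta z^k$ and $\lambda_i^k=\pi_{\mathcal B}\{-CP_i^k/(RS_i^k)\}$.

**Output at any time $K$:** $\displaystyle \hat x^K=\frac1{U_K}\Big(\sum_{k=1}^K\bar w^kz^{k-1}+(U_K-\bar W^K)z^K\Big)$.

---

The vectors $\lambda_i$ correct for the fact that different processors see different parts of the trajectory. All scalar sequences in the algorithm depend only on the schedule so far.

## III. Convergence Results for BPSD

The first result says that $U_K$ plays the role of the iteration count in the classical subgradient bound.

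**Theorem 1.** *Under Assumptions 1 and 2, for every schedule and every $K$,*
$$\mathbb E[f(\hat x^K)-f(x^*)]\le\frac{19RC}{\sqrt{U_K}}.$$

*Proof.* The proof is in Appendix A. □

This bound would be of little use if the clock ran too slowly. Our main result is that it never does.

**Theorem 2.** *For every $n$ and every schedule $\mathcal I$ of length $K$,*
$$\mathcal E(\mathcal I)\ge\frac{RC}{24\sqrt{U_K}}.$$
*Consequently, under Assumptions 1 and 2, BPSD satisfies*
$$\mathbb E[f(\hat x^K)-f(x^*)]\le456\,\mathcal E(\mathcal I).$$

*Proof.* The proof is in Appendix B. □

**Remark 1.** *With exact subgradients, the proof of Theorem 1 holds on every run. The scheduler may then choose $I_k$ after inspecting the iterates of all tasks. With stochastic subgradients, the theorem covers any random schedule that is independent of the oracle noise, by conditioning.*

**Remark 2.** *The benchmark takes the worst functions for the given schedule. If the functions are fixed before a random schedule of known law is drawn, the minimax problem is different and its value can be smaller.*

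Theorems 1 and 2 allow scheduling to be designed separately from optimization. However the processors are divided among tasks, announcing the division in advance would improve each task's guarantee by at most a constant factor. The scheduler can also read each task's worst-case accuracy from its clock without evaluating any objective.

For strongly convex functions we use restarts. Phase $j=1,2,\dots$ runs Algorithm 1 afresh with $R=R_j:=2^{1-j}C/\mu$. It ends as soon as its own $\Lambda$ reaches $180\cdot2^j$, and its output is the starting point of the next phase. At any time, the method reports the starting point of the current phase.

**Theorem 3.** *There are absolute constants $c_1,c_2>0$ with the following property. For every schedule, under Assumptions 1 and 3, restarted BPSD has expected error at most $c_2C^2/(\mu U_K)$, while*
$$\mathcal E_\mu(\mathcal I)\ge \frac{c_1C^2}{\mu U_K}.$$
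*Here $U_K$ is the clock of the whole schedule, without restarts.*

*Proof.* The proof is in Appendix C. □

## IV. BPSD with One-Hop Communication

Suppose now that the network is connected with diameter $D\ge1$, and that each iteration ends with a single exchange between neighbors. We do not limit message length.

Group the iterations into blocks of $D$. Call a processor active in a block if it is active at least once in it, and let it make one oracle call in that block. Processors relay all subgradients they receive. The data of block $k$ then reach everyone before block $k+2$ starts.

Each processor runs its own copy of Algorithm 1 on the schedule of blocks, with two changes. The calls of block $k$ are made at $z^{k-2}$, where $z^{-1}=x^0$, and the constant $5$ in Step 5 is replaced by $6$. No master node is needed.

**Theorem 4.** *Under Assumptions 1 and 2, at the end of every iteration $K$, each processor holds a point with expected error at most $1710\sqrt D\,\mathcal E(\mathcal I)$. No one-hop method can replace $\sqrt D$ by $o(\sqrt D)$ for all networks and schedules.*

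*Proof.* The upper bound is proved in Appendix D.

For the second claim, take a path of $2K+2$ processors that are always active, so that $D=2K+1$. Let $\chi=[-R,R]$ and $x^0=0$. The first $K+1$ functions are zero. The others are either all $Cx$ or all $-Cx$.

After $K$ exchanges, Processor 1 has no information about the sign. Its error, averaged over the two signs, is $RC/2$. The classical projected subgradient bound gives $\mathcal E(\mathcal I)\le RC/\sqrt K$. Hence the ratio is at least $\sqrt K/2\ge\sqrt{D/12}$. □

## V. Results for Specific Schedules

Lemma 3 in Appendix B turns any weights chosen in hindsight into a guarantee for BPSD. Weighting each call by the time since that processor's previous call gives the following.

**Proposition 1.** *Suppose that Processor $i$ is active at least once in any $B_i$ consecutive iterations among $1,\dots,K$, where $B_i=K+1$ is allowed. Let $M=\max_k\frac1n\sum_{i\in I_k}B_i$. Under Assumptions 1 and 2,*
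$$\mathbb E[f(\hat x^K)-f(x^*)]\le RC\Big(68\sqrt{M/K}+360\,\bar B/K\Big).$$

*Proof.* Let $\Omega_i^k$ be the last iteration up to $k$ in which $i$ was active, or $0$ if there is none. Let $\omega_i^k=\Delta\Omega_i^k\le B_i$. Then $\sum_k(\bar\omega^k)^2\le MK$ and $\bar\Omega^K\ge K-\bar B$.

Every $u\in[\bar\Omega^{k-1},\bar\Omega^k]$ lies in $[k-\bar B,k]$, so $|u-\Omega_i^k|\le B_i+\bar B$. Lemma 3 therefore applies with $y_i^2=2\bar B(B_i+\bar B)$. Since $\Lambda_K\ge1$, it gives
$$K\le\Lambda_K\big(1.5\sqrt{MK}+8\bar B\big).$$
Now use the bound $45RC/\Lambda_K$ from (9). □

BPSD needs no knowledge of the $B_i$. We give two cases.

*Rotation.* Suppose that $1/p$ tasks rotate over equal groups of $np$ processors. Then $M=1$, and each task has error $O\big(RC(1/\sqrt K+1/(pK))\big)$. Once $K\ge p^{-2}$, this is the order obtained by a task that has the whole network to itself.

*Outages.* Suppose that $s$ processors have outages of length at most $L$ and the others are always active. Since $M\le\bar B\le1+sL/n$, the error is $O(RC/\sqrt K)$ whenever $sL\le n$. If one processor never appears and the rest are always active, the error is $O\big(RC(1/\sqrt K+1/n)\big)$. On that schedule, a method that waits for everyone never moves.

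## VI. Conclusion

Processors can switch among concurrent tasks in any way and without notice, at the cost of a constant factor in the worst-case error that their schedule permits. A forward queueing recursion both estimates this error and supplies weights that attain it. We have not optimized the constants. It remains open whether a one-hop method can be within a constant of the best schedule-aware *one-hop* method on every graph.

## Appendix A: Proof of Theorem 1

**Lemma 1.** *For every $k\ge1$:*

*(a) $U_k-W_i^k=a_i^kY_i^k$ and $U_{k-1}-W_i^k=b_i^kY_i^{k-1}$. These numbers are nonnegative, and their averages are at most $\Lambda_k$ and $\Lambda_{k-1}$, respectively.*

*(b) $\Lambda_k^2\le6U_k$ and $0\le\Lambda_k-\Lambda_{k-1}\le6$.*

*(c) $\sum_{l\le k}m_l^4\le\Lambda_{k-1}^2$ and $\sum_{l\le k}m_l^4/\Lambda_{l-1}\le2\Lambda_k$.*

*(d) $\bar S^k\le6\Lambda_k$, $\operatorname{avg}_i|e_i^k|\le2\Lambda_{k-1}$, and $\operatorname{avg}_i(e_i^k)^2/S_i^{k-1}\le\Lambda_{k-1}$.*

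*Proof.* (a) The identities follow by induction from (3) and (4). The bounds follow from the Cauchy–Schwarz inequality.

(b) Each $Y_i^k$ is nondecreasing in $k$, so (4) gives $v_k\ge(a_i^k-b_i^k)Y_i^k$. Therefore
$$(Y_i^k)^2-(Y_i^{k-1})^2\le2Y_i^k\cdot3(a_i^k)^2(a_i^k-b_i^k)\le6(a_i^k)^2v_k.$$
Averaging gives $\Lambda_k^2-\Lambda_{k-1}^2\le6v_k$, and summing gives the first claim. The second follows because $v_k\le\operatorname{avg}_ia_i^kY_i^k\le\Lambda_k$.

(c) If $w_i^l>0$, then $b_i^l=m_l$. Hence in all cases
$$3m_l^2w_i^l\le Y_i^{l-1}\big((a_i^{l-1})^3-(b_i^l)^3\big).$$
The differences in parentheses are nonnegative, and their sum over $l\le k$ is $Y_i^{k-1}-(b_i^k)^3$. Thus $\sum_{l\le k}3m_l^2w_i^l\le(Y_i^{k-1})^2$. Average over $i$ and use $3\bar w^l=m_l^2$ to get the first claim. The second follows from the first and the inequality
$$\sum_lt_l\Big/\sqrt{\textstyle\sum_{j\le l}t_j}\le2\sqrt{\textstyle\sum_lt_l}$$
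for nonnegative $t_l$, with zero terms omitted.

(d) We have $\bar T^k=1+\sum_{l\le k}(\Lambda_l^2-\Lambda_{l-1}^2)/\Lambda_l\le2\Lambda_k$, which gives the first claim.

Put $\beta_i=b_i^kY_i^{k-1}\ge0$. By (a), $e_i^k=\beta_i-\bar\beta$ and $\bar\beta\le\Lambda_{k-1}$, which gives the second claim.

Finally, $(e_i^k)^2\le\beta_i^2+\bar\beta^2$ and $T_i^{k-1}\ge(Y_i^{k-1})^2/\Lambda_{k-1}$. Hence
$$\operatorname{avg}_i\frac{(e_i^k)^2}{S_i^{k-1}}\le\frac12\operatorname{avg}_i\frac{\beta_i^2}{T_i^{k-1}}+\frac{\bar\beta^2}{2\Lambda_{k-1}}\le\Lambda_{k-1}.\qquad\square$$

Next we recall the standard dual averaging inequality.

**Lemma 2.** *Let $\mathcal X\ni0$ be closed and convex. Let $0<\alpha_0\le\alpha_1\le\cdots$, let $L^0=0,L^1,\dots$ be vectors, and put $u^k=\pi_{\mathcal X}\{-L^k/\alpha_k\}$. For every $u\in\mathcal X$,*
$$\sum_{k=1}^K\langle\Delta L^k,u^k-u\rangle\le\frac{\alpha_K}2\big(\|u\|^2-\|u-u^K\|^2\big)-\sum_{k=1}^K\frac{\alpha_{k-1}}2\|\Delta u^k\|^2.$$

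*Proof.* The point $u^k$ minimizes $F_k(u)=\langle L^k,u\rangle+\alpha_k\|u\|^2/2$ over $\mathcal X$. By strong convexity,
$$F_k(u^k)\ge F_{k-1}(u^{k-1})+\tfrac12\alpha_{k-1}\|\Delta u^k\|^2+\langle\Delta L^k,u^k\rangle.$$
Sum over $k$, and use $F_0(u^0)=0$ and $F_K(u^K)\le F_K(u)-\alpha_K\|u-u^K\|^2/2$. □

We now prove the theorem. Translate and rescale so that $x^0=0$ and $R=C=1$. By Lemma 1(a), $\hat x=\hat x^K$ is a convex combination of points of $\chi$.

*Step 1: Reduction to a linear expression.* Let $c_i$ be a subgradient of $f_i$ at $\hat x$ with $\|c_i\|\le1$, which exists by Assumption 1. Then $\phi_i=f_i-\langle c_i,\cdot\rangle$ is minimized at $\hat x$. If $g_i^k$ is the conditional mean of $\tilde g_i^k$, then
$$\langle g_i^k-c_i,z^{k-1}-x^*\rangle\ge\phi_i(z^{k-1})-\phi_i(x^*)\ge\phi_i(\hat x)-\phi_i(x^*).$$
The right side is nonpositive and $W_i^K\le U_K$. Therefore
$$U_K\big(f_i(\hat x)-f_i(x^*)\big)\le\sum_kw_i^k\langle g_i^k-c_i,z^{k-1}-x^*\rangle+U_K\langle c_i,\hat x-x^*\rangle.\tag{5}$$
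Since $\Delta e_i^k=\bar w^k-w_i^k$, summation by parts gives
$$U_K(\hat x-x^*)-\sum_kw_i^k(z^{k-1}-x^*)=(U_K-W_i^K)(z^K-x^*)-P_i^K.$$
The weights are deterministic, so replacing $g_i^k$ by $\tilde g_i^k$ in (5) preserves the expectation. Thus $U_K\,\mathbb E[f(\hat x)-f(x^*)]\le\mathbb EX$, where
$$X=\sum_k\langle\Delta G^k,z^{k-1}-x^*\rangle-\operatorname{avg}_i\langle c_i,P_i^K\rangle+\operatorname{avg}_i(U_K-W_i^K)\langle c_i,z^K-x^*\rangle.$$

*Step 2: A pathwise bound on $X$.* Define
$$r^k=\operatorname{avg}_ie_i^k\lambda_i^{k-1},\qquad q^k=\operatorname{avg}_ie_i^k\Delta\lambda_i^k,\qquad\zeta^k=\Delta G^k+\operatorname{avg}_i\Delta e_i^k\,\lambda_i^{k-1},$$
with $r^0=q^0=0$. Then $\Delta G^k+\Delta r^k=\zeta^k+q^{k-1}$ and $\|\zeta^k\|\le3\bar w^k=m_k^2$.

Apply Lemma 2 to $z^k$, with $L^k=G^k+r^k$ and $\alpha_k=5\Lambda_k$. Summing the terms in $\Delta r^k$ by parts gives
$$\begin{aligned}\sum_k\langle\Delta G^k,z^{k-1}-x^*\rangle\le{}&\tfrac52\Lambda_K\big(\|x^*\|^2-\|z^K-x^*\|^2\big)-\langle r^K,z^K-x^*\rangle\\&+\sum_k\Big(\langle r^{k-1}-\Delta G^k,\Delta z^k\rangle-\tfrac52\Lambda_{k-1}\|\Delta z^k\|^2\Big).\end{aligned}\tag{6}$$

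Next apply Lemma 2 to $\lambda_i^k$, with $L^k=P_i^k$, $\alpha_k=S_i^k$ and $u=c_i$, and average over $i$. By Cauchy–Schwarz and Lemma 1(d),
$$\|q^k\|^2\le\Lambda_{k-1}\operatorname{avg}_iS_i^{k-1}\|\Delta\lambda_i^k\|^2.$$
We obtain
$$-\operatorname{avg}_i\langle c_i,P_i^K\rangle\le3\Lambda_K-\sum_k\Big(\langle r^k+q^k,\Delta z^k\rangle+\frac{\|q^k\|^2}{2\Lambda_{k-1}}\Big).\tag{7}$$

Substitute (6) and (7) into $X$. By Lemma 1(a) and (d), the terms involving $z^K-x^*$ total at most
$$3\Lambda_K\|z^K-x^*\|-\tfrac52\Lambda_K\|z^K-x^*\|^2\le0.9\Lambda_K.$$
The term linear in $\Delta z^k$ is $-\langle\zeta^k+q^{k-1}+q^k,\Delta z^k\rangle$. By Young's inequality, it is at most
$$\frac{m_k^4}{2\Lambda_{k-1}}+\frac{\|q^{k-1}\|^2+\|q^k\|^2}{4\Lambda_{k-1}}+\frac52\Lambda_{k-1}\|\Delta z^k\|^2.$$
The last term cancels against (6). Since $\Lambda_k$ is nondecreasing, the sum of the middle terms is absorbed by (7). The first terms sum to at most $\Lambda_K$ by Lemma 1(c). Hence $X\le\Lambda_K(2.5\|x^*\|^2+4.9)$.

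In the original units, and without using Assumption 2, we have shown
$$\mathbb E[f(\hat x^K)-f(x^*)]\le\frac{C\Lambda_K}{U_K}\Big(\frac{2.5\|x^0-x^*\|^2}{R}+4.9R\Big).\tag{8}$$
Assumption 2 and Lemma 1(b) now give
$$\mathbb E[f(\hat x^K)-f(x^*)]\le\min\Big\{\frac{19RC}{\sqrt{U_K}},\ \frac{45RC}{\Lambda_K}\Big\}.\tag{9}$$
This proves Theorem 1. □

## Appendix B: Proof of Theorem 2

We first show that no weighting chosen in hindsight can outrun the clock by more than a constant factor. We then show by duality that if no weighting makes much progress, the schedule admits a hard instance.

A *plan* consists of weights $\omega_i^k\ge0$ that vanish for $i\notin I_k$, totals $\Omega_i^k=\Omega_i^{k-1}+\omega_i^k$ with arbitrary initial values, and numbers $y_i>0$, such that
$$\operatorname{avg}_i\Big(\frac{u-\Omega_i^k}{y_i}\Big)^2\le1\qquad\text{for }1\le k\le K\text{ and }u\in[\bar\Omega^{k-1},\bar\Omega^k].\tag{10}$$

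**Lemma 3.** *Every plan satisfies*
$$\sum_{k=1}^K\bar\omega^k\le\Lambda_K\Big[\tfrac32\Big(\sum_{k=1}^K(\bar\omega^k)^2\Big)^{1/2}+2\sqrt3\,\big(\operatorname{avg}_iy_i^2\big)^{1/2}\Big].$$

*Proof.* For $a\ge0$ and $t\in\mathbb R$, define
$$\psi(a,t)=(a^2-t^2/3)_+,\qquad\Psi(a,t)=\int_0^t\psi(a,s)\,ds.$$
We have $\Psi(0,t)=0$ and $|\partial_a\Psi|\le2\sqrt3\,a^2$. Therefore
$$|\Psi(a,t)-\Psi(a',t)|\le\tfrac2{\sqrt3}|a^3-a'^3|.\tag{11}$$

Fix $i$. We move a point $(a,t)$ whose coordinates follow the relative backlogs of the algorithm and of the plan. Start at $\big(0,(\bar\Omega^0-\Omega_i^0)/y_i\big)$ and raise $a$ to $1$. For each $k=1,\dots,K$, make four moves:

1. Lower $a$ from $a_i^{k-1}$ to $b_i^k$.
2. Decrease $t$ by $\omega_i^k/y_i$.
3. Raise $a$ to $a_i^k$.
4. Increase $t$ by $\bar\omega^k/y_i$.

Finally, lower $a$ to $0$. The total change of $\Psi$ is zero.

By (4), the increases of $a^3$ total $Y_i^K$, and so do its decreases. By (11), the moves of $a$ together change $\Psi$ by at least $-\frac4{\sqrt3}Y_i^K$.

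Move 2 is nontrivial only if $i\in I_k$, and then $b_i^k\le m_k$. It therefore changes $\Psi$ by at least $-m_k^2\omega_i^k/y_i$.

Writing the change in Move 4 as an integral and multiplying by $y_i$, we get
$$\sum_k\int_{\bar\Omega^{k-1}}^{\bar\Omega^k}\psi\Big(a_i^k,\frac{u-\Omega_i^k}{y_i}\Big)du\le\sum_km_k^2\omega_i^k+\frac4{\sqrt3}y_iY_i^K.$$
Average over $i$. By $\operatorname{avg}_i(a_i^k)^2=1$ and (10), the averaged integrand is at least $2/3$. Cauchy–Schwarz and Lemma 1(c) complete the proof. □

Set $I_{K+1}=\{1,\dots,n\}$. Let $H$ be the linear space of real arrays $(h_i^k)$, $1\le k\le K+1$, whose mean $\bar h^k$ does not depend on $k$. Call this mean $\varepsilon(h)$. For $\gamma\in(0,\infty)^{K+1}$ and $i\in I_k$, put
$$\Gamma_i^k(h,\gamma)=\frac{(h_i^k)_+^2}{\gamma_k}+\sum_{l<k}\frac{(h_i^{l+1}-h_i^l)^2}{\gamma_l}.$$
Define
$$\Phi=\sup\Big\{\varepsilon(h):\ h\in H,\ \ \sum_k\gamma_k\le1,\ \ \Gamma_i^k(h,\gamma)\le1\text{ whenever }i\in I_k\Big\}.\tag{12}$$
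Informally, $h$ moves a fixed average error among the processors so as to keep it away from the active ones. Small constant arrays show that $\Phi>0$. The constraints for $k=K+1$ show that $\Phi\le1$.

**Lemma 4.** *$\mathcal E(\mathcal I)\ge RC\Phi$. This holds already with exact subgradients on balls of radius $R$ about $x^0$.*

*Proof.* Take $R=C=1$, $x^0=0$, a feasible pair $(h,\gamma)$, and $\delta>0$. For $i\in I_k$ and $\xi\in\mathbb R^{K+1}$, let
$$\ell_i^k(\xi)=h_i^1+\sum_{l<k}\frac{h_i^{l+1}-h_i^l}{\sqrt{\gamma_l}}\,\xi_l-\frac{(h_i^k)_+}{\sqrt{\gamma_k}}\,\xi_k.$$
The squared norm of its gradient is $\Gamma_i^k\le1$.

Let $Q$ be a uniformly random $d\times(K+1)$ matrix with orthonormal columns. On the unit ball, define
$$f_i(x)=\max_{k:\,i\in I_k}\{\ell_i^k(Q^Tx)-k\delta\}.$$
The oracle returns the value and the gradient of the first maximizing piece. At $\xi=(\sqrt{\gamma_l})_l$ we have $\ell_i^k(\xi)=h_i^k-(h_i^k)_+\le0$. Since $\|\xi\|\le1$, it follows that $\min f\le0$.

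Call $x$ *$k$-blind* if coordinates $k,\dots,K+1$ of $Q^Tx$ form a vector of norm less than $\delta/2$. For $i\in I_k$, the functions $\ell_i^{k'}$ with $k'\ge k$ agree when these coordinates vanish. At a $k$-blind point, each therefore differs from $\ell_i^k$ by less than $\delta$. So no piece with $k'>k$ attains the maximum there.

Run any method against a modified oracle that, in iteration $k$, ignores the pieces with index above $k$. Its queries in iteration $k$ depend only on its own randomness and the first $k-1$ columns of $Q$. The same is true of its output, with $k=K+1$.

Given these columns, each later column is uniform on the unit sphere of a subspace of dimension at least $d-K$. By Markov's inequality and a union bound, all queries and the output are blind at their respective indices, except with probability at most
$$\frac{4(nK+1)(K+1)}{\delta^2(d-K)}.$$
When they are all blind, induction on $k$ shows that the run coincides with the run against the true oracle. Since the means $\bar h^k$ are equal,
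$$f(\hat x)\ge\operatorname{avg}_i\ell_i^{K+1}(Q^T\hat x)-(K+1)\delta\ge\varepsilon(h)-(K+2)\delta.$$
The error is nonnegative in every case, and some fixed $Q$ is at least as bad as the average over $Q$. Let $d\to\infty$, then $\delta\to0$, and take the supremum over $(h,\gamma)$. □

**Lemma 5.** *For every $\Phi'>\Phi$, there are a plan with $\Omega_i^0=0$ and a number $\bar\omega^{K+1}\ge0$ such that*
$$\sum_{k=1}^{K+1}\bar\omega^k=\frac1{\Phi'},\qquad\sum_{k=1}^{K+1}(\bar\omega^k)^2\le1,\qquad\operatorname{avg}_iy_i^2=4.$$

*Proof.* We use two standard facts.

- A convex program with finite value and a strictly feasible point has Lagrange multipliers [19, Thm. 28.2].
- For a continuous concave–convex function on a product of closed convex sets, one of them bounded, the supremum and infimum can be exchanged [19, Cor. 37.3.2].

Program (12) is convex, and $h=0$, $\gamma_k=1/(K+2)$ is strictly feasible. So there are $\alpha\ge0$ and $s_i^k\ge0$, with $s_i^k=0$ for $i\notin I_k$, such that
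$$\varepsilon(h)\le\Phi+\operatorname{avg}_i\sum_ks_i^k(\Gamma_i^k-1)+\alpha\Big(\sum_k\gamma_k-1\Big)$$
for all $h\in H$ and $\gamma>0$.

Put $s=\operatorname{avg}_i\sum_ks_i^k$. Each $\Gamma_i^k$ is homogeneous of degree one in $(h,\gamma)$. Scaling $(h,\gamma)$ toward $0$ and toward $\infty$ gives
$$s+\alpha\le\Phi,\qquad\varepsilon(h)\le\operatorname{avg}_i\sum_ks_i^k\Gamma_i^k+\alpha\sum_k\gamma_k.$$

Increase $\alpha$ and the $s_i^k$ with $i\in I_k$ slightly, so that they are positive and $s+\alpha\le\Phi'$. Minimize over $\gamma$, divide all $s_i^k$ by $s$, and use $2\sqrt{s\alpha}\le\Phi'$. We now have $\operatorname{avg}_i\sum_ks_i^k=1$ and, for all $h\in H$,
$$\frac{\varepsilon(h)}{\Phi'}\le\sum_{k=1}^{K+1}\Big(\operatorname{avg}_i\big[s_i^k(h_i^k)_+^2+\sigma_i^k(h_i^{k+1}-h_i^k)^2\big]\Big)^{1/2},$$
where $\sigma_i^k=\sum_{l>k}s_i^l$. The difference terms are absent for $k=K+1$, and $\sigma_i^k>0$ for $k\le K$.

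The $k$th square root is the maximum of $\operatorname{avg}_i[\omega_i^kh_i^k+\rho_i^k(h_i^{k+1}-h_i^k)]$ over real $\rho^k$ and over $\omega^k\ge0$ supported on $I_k$, subject to
$$\frac1n\sum_{i\in I_k}\frac{(\omega_i^k)^2}{s_i^k}+\operatorname{avg}_i\frac{(\rho_i^k)^2}{\sigma_i^k}\le1.\tag{13}$$
These sets are compact and convex. By the minimax theorem, one choice of $(\omega,\rho)$ satisfies
$$\sum_{k=1}^{K+1}\operatorname{avg}_i(\omega_i^k-\rho_i^k+\rho_i^{k-1})h_i^k\ge\frac{\varepsilon(h)}{\Phi'}\qquad\text{for all }h\in H,$$
where $\rho^0=\rho^{K+1}=0$. Both sides are linear in $h$, so equality holds.

Testing with $h\equiv1$ gives $\sum_k\bar\omega^k=1/\Phi'$. Testing with arrays of mean zero shows that $\omega_i^k-\rho_i^k+\rho_i^{k-1}$ does not depend on $i$. Hence $\Omega_i^k-\rho_i^k$ equals a number $u_k$ independent of $i$.

By (13) and Cauchy–Schwarz, $(\bar\omega^k)^2\le\bar s^k$, so $\sum_k(\bar\omega^k)^2\le1$. In the same way, for $k\le K$ and $u\in[\bar\Omega^{k-1},\bar\Omega^k]$,
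$$|u-u_k|\le\bar\omega^k+|\bar\rho^k|\le(\bar s^k+\bar\sigma^k)^{1/2}\le1.$$
Let $\theta_i=\sum_ks_i^k$, so that $\theta_i\ge\sigma_i^k$ and $\bar\theta=1$. Then
$$(u-\Omega_i^k)^2\le(1+\theta_i)\big((u-u_k)^2+(\rho_i^k)^2/\theta_i\big).$$
Thus (10) holds with $y_i^2=2(1+\theta_i)$, and $\operatorname{avg}_iy_i^2=4$. □

To prove Theorem 2, apply Lemma 3 to the plan of Lemma 5 and let $\Phi'\downarrow\Phi$. Since $\bar\omega^{K+1}\le1\le\Lambda_K$, Lemma 1(b) gives
$$\frac1\Phi\le1+\Big(\frac32+4\sqrt3\Big)\Lambda_K\le9.5\sqrt{6U_K}\le24\sqrt{U_K}.\tag{14}$$
Lemma 4 now gives the lower bound on $\mathcal E(\mathcal I)$. Theorem 1 gives the ratio $19\cdot24=456$. □

## Appendix C: Proof of Theorem 3

By (14), Lemma 4 and Theorem 1,
$$\frac1{24\sqrt{U_K}}\le\Phi\le\frac{19}{\sqrt{U_K}}.$$
It therefore suffices to prove both bounds with $\Phi^2$ in place of $1/U_K$.

*Upper bound.* We claim that the starting point of phase $j$ has expected error at most $\mu R_j^2/2$. For $j=1$,
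$$f(x^0)-f(x^*)\le C\|x^0-x^*\|-\frac\mu2\|x^0-x^*\|^2\le\frac{C^2}{2\mu}.$$
Suppose the claim holds for $j$. By strong convexity, the expected squared distance from the starting point to $x^*$ is at most $R_j^2$. The phase boundaries depend only on the schedule, so (8) applies conditionally on the starting point. With Lemma 1(b), it bounds the expected error at the end of the phase by
$$\frac{45R_jC}{180\cdot2^j}=\frac{\mu R_{j+1}^2}2.$$
This proves the claim. If phase $J$ is in progress at time $K$, the reported point has expected error at most $2C^2/(\mu4^J)$.

Plans may have arbitrary initial values. The plan of Lemma 5 therefore restricts to a plan on the iterations of each phase. By Lemma 1(b), $\Lambda$ never exceeds $180\cdot2^j+6$ in phase $j$. Applying Lemma 3 to each phase gives
$$\frac1\Phi\le1+8.5\sum_{j\le J}(180\cdot2^j+6)\le3200\cdot2^J.$$
So the expected error is at most $2\cdot3200^2\,C^2\Phi^2/\mu$.

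*Lower bound.* Take the instances of Lemma 4 with Lipschitz constant $C/2$, on the ball of radius $r=C\Phi/(2\mu)$ about the origin. Add $\frac\mu2\|x\|^2$ to every $f_i$. Since $\mu r\le C/2$, Assumptions 1 and 3 hold.

The new oracle can be simulated from the old one. The new error is at least the old error minus $\mu r^2/2$. Hence
$$\mathcal E_\mu(\mathcal I)\ge\frac{Cr\Phi}2-\frac{\mu r^2}2=\frac{C^2\Phi^2}{8\mu}.\qquad\square$$

## Appendix D: Proof of the Upper Bound in Theorem 4

At the end of iteration $K$, every processor knows the data of the first $K'=\max\{\lfloor K/D\rfloor-1,0\}$ blocks. It reports $\hat x^{K'}$. In this appendix, $m_k$, $\Lambda_k$ and $U_k$ refer to the schedule of blocks, while $\Phi$ refers to the original schedule.

*Effect of the delay.* Repeat Appendix A with $R=C=1$. In (5), the query point becomes $z^{k-2}$. This adds at most $\sum_{k\ge2}m_k^2\|\Delta z^{k-1}\|$ to $X$. By Lemma 1(b), $\Lambda_{k-1}\le7\Lambda_{k-2}$, so
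$$m_k^2\|\Delta z^{k-1}\|\le\frac12\Lambda_{k-2}\|\Delta z^{k-1}\|^2+\frac{7m_k^4}{2\Lambda_{k-1}}.$$
Replacing $5$ by $6$ in Step 5 absorbs the first terms and adds at most $\Lambda_{K'}/2$. The second terms sum to at most $7\Lambda_{K'}$. Thus $X\le15\Lambda_{K'}$, and in the original units
$$\mathbb E[f(\hat x^{K'})-f(x^*)]\le\frac{90RC}{\Lambda_{K'}}.\tag{15}$$

*Effect of the blocks.* Take the plan of Lemma 5 and sum its weights within each of the first $K'$ blocks. By Cauchy–Schwarz, the squares of the new mean weights sum to at most $D$. In particular, each new mean weight is at most $\sqrt D$.

Put $y_i'=2\max\{y_i,\sqrt D\}$. For $u\in[\bar\Omega^{(k-1)D},\bar\Omega^{kD}]$, write
$$u-\Omega_i^{kD}=(u-\bar\Omega^{kD})+(\bar\Omega^{kD}-\Omega_i^{kD}).$$
After division by $y_i'$, each of the two terms has root mean square at most $1/2$. So the summed weights form a plan for the blocks, with $\operatorname{avg}_i(y_i')^2\le20D$. Lemma 3 gives
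$$\bar\Omega^{K'D}\le\big(\tfrac32+4\sqrt{15}\big)\sqrt D\,\Lambda_{K'}\le17\sqrt D\,\Lambda_{K'}.$$
At most $2D$ of the weights $\bar\omega^k$, $k\le K+1$, are left over, and they sum to at most $\sqrt{2D}$. Letting $\Phi'\downarrow\Phi$ gives $1/\Phi\le19\sqrt D\,\Lambda_{K'}$.

By (15) and Lemma 4, the expected error is at most $1710\sqrt D\,RC\Phi\le1710\sqrt D\,\mathcal E(\mathcal I)$. □
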